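\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgnm}{sgnm}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\boldsymbol{e}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{A Short Convergence Proof for Mild Viruses in a Networked SIS Model
with Cooperative and Antagonistic Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the global convergence theorem of She, Liu,
Sundaram, and Par\'e for an SIS epidemic coupled with sign-switching opinion
dynamics. Under their assumptions (positive rates and strong connectivity),
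if the largest value $R_{\max}$ of the Opinion-Dependent Reproduction Number
is at most one, then every absolutely continuous solution with an admissible
initial state converges to a healthy equilibrium. If $R_{\max}<1$, each such
solution converges exponentially. One Lyapunov inequality handles the
subcritical and critical cases together, and one scalar inequality shows that
the signs stop switching. We also treat constant stubborn opinions, and we
show by example that a severe virus need not have an endemic equilibrium.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
The course of an epidemic depends on how seriously communities take it, and
communities that disagree can push each other further apart. She, Liu,
Sundaram, and Par\'e \cite{she} modeled this feedback by coupling a networked
SIS epidemic to an opinion network whose edge signs follow the signs of the
opinions. Their main global result \cite[Thm.~2]{she} concerns mild viruses:
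if the reproduction number is at most one even when every community ignores
the disease, then infections and opinions converge to a healthy equilibrium.

Two features make this result delicate. At the threshold, the linearized
epidemic does not decay. Moreover, the opinion dynamics is discontinuous and
can have several equilibria. In this article we handle each feature with one
elementary inequality.

\subsection{Literature Review}
The threshold theorem for the networked SIS model is due to Lajmanovich and
Yorke \cite{ly}. Weighting the infections by a left Perron vector is a
standard way to prove extinction; see \cite{gls} and \cite[Thm.~4]{mei}.
Diagonal quadratic Lyapunov functions are used in \cite{kbg,liu}, where the
critical case is included. On signed networks, the gauge transformation comes
from Altafini \cite{altafini}, and the moduli of the opinions play a central
role in \cite{pmc}. An SIS model with purely cooperative opinions appears in
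\cite{xuan}.

The proof of \cite[Thm.~2]{she} compares the epidemic with a linear system,
using a spectral equivalence from \cite{liu}. For the critical case it invokes
a diagonal Lyapunov lemma for singular Metzler matrices \cite{kbg} and then
refers to a further proof in \cite{liu}. For the opinions it uses a
classification of the healthy equilibria and the input-to-state stability of
each fixed-sign subsystem. These subsystems have different equilibria, so one
must still exclude persistent switching and check that the limit has the
assumed signs. Those two steps are not carried out in \cite{she}.

The closest later work that we know is by Samadi, Caiza, Gracy, and Par\'e
\cite{samadi}, who keep the opinion equation and add higher-order
transmission. They prove extinction under a strict spectral inequality with a
linear Lyapunov function. They leave convergence of the opinions aside as
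requiring further assumptions.

\subsection{Contribution}
Under the assumptions of \cite{she}, we obtain three results.
\begin{enumerate}
\item We prove \cite[Thm.~2]{she} in full, including the critical case, the
convergence of the opinions, and the exponential rate
(Theorem~\ref{thm:main}). The only matrix theory needed is the existence of a
Perron vector and Gershgorin's theorem.
\item The same argument gives eradication by stubborn communities with
constant opinions, provided that the opinions stay above a vector whose
reproduction number is at most one (Corollary~\ref{cor:stub}).
\item We show that the equilibrium statements \cite[Thms.~1 and~3]{she} need
amendment at zero opinions, and we prove amended versions
(Propositions~\ref{prop:healthy} and~\ref{prop:severe}). The proof of
Theorem~\ref{thm:main} does not use them.
\end{enumerate}

The simplification rests on two observations that we have not seen in the
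works above. First, replacing $x_i$ by $x_i+x_i^2/2$ in the Perron-weighted
sum gives a Lyapunov function that is strict even at the threshold. This
removes the comparison system, the Metzler matrix lemmas, and the separate
critical-case argument. Second, once at most half of each community is
infected, a negative opinion stays negative. The opinion equation is therefore
eventually linear.

\subsection{Outline of the article}
Section~II recalls the model, and Section~III lists the assumptions and
tools. Section~IV describes the state space and the healthy equilibria.
Section~V contains the main theorem and the results on severe and moderate
viruses. Section~VI gives two examples, and Section~VII concludes. The proofs
are collected in the Appendix, whose first part is the entire proof of
Theorem~\ref{thm:main}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\zero$ and $\one$ for the all-zero and all-one
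vectors, $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|$ for the
maximum norm and its induced matrix norm. Inequalities and absolute values are
entrywise, and $v\gg w$ means that $v_i>w_i$ for every $i$. As in \cite{she},
$\sgnm(r)=1$ for $r\ge0$ and $\sgnm(r)=-1$ for $r<0$.

\section{Modeling and Problem Formulation}
We recall the model of \cite{she}. Community $i\in[n]$ has an infected
fraction $x_i$ and an opinion $o_i$. The admissible states $z=(x,o)$ form the
box
\[
\chi=[0,1]^n\times[-\half,\half]^n .
\]

\subsection{Epidemic Dynamics}
Let $G$ be a directed graph on $[n]$. The matrices $B$ and $B_{\min}$ have
$(i,j)$ entries $\beta_{ij}$ and $\beta_{\min}$, respectively, if $G$ has an
edge from $j$ to $i$, and zero otherwise. Put $D=\diag(\delta_i)$,
$X=\diag(x_i)$, $o_i'=o_i+\half$, and $O'=\diag(o_i')$. The infections obey
\begin{equation}\label{eq:x}
\dot x=-D(o)x+(I-X)B(o)x,
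\end{equation}
where
\begin{align*}
D(o)&=\delta_{\min}I+O'(D-\delta_{\min}I),\\
B(o)&=B-O'(B-B_{\min}).
\end{align*}

\subsection{Opinion Dynamics}
The opinion graph $\bar G$ has unsigned weights $a_{ij}\ge0$, with
$a_{ii}=0$. Its degrees are $k_i=\sum_j a_{ij}$, and its Laplacian is
$L=\diag(k_i)-[a_{ij}]$. With $\Phi(o)=\diag(\sgnm(o_i))$, the opinions obey
\begin{equation}\label{eq:o}
\dot o=x-\half\one-\bigl(I+\Phi(o)L\Phi(o)\bigr)o .
\end{equation}
Since $\Phi(o)o=|o|$, the $i$th row of \eqref{eq:o} is
\begin{equation}\label{eq:oi}
\dot o_i=x_i-\half-(1+k_i)o_i+\sgnm(o_i)\sum_j a_{ij}|o_j| .
\end{equation}
Thus the last term never pulls $o_i$ toward zero, whatever the signs of the
neighbors may be.

\subsection{Problem Statements}
A \emph{solution} is a locally absolutely continuous function on $[0,\infty)$
that satisfies \eqref{eq:x}--\eqref{eq:o} almost everywhere. This is the
convention of \cite{samadi}, and it includes the continuous, piecewise smooth
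trajectories considered in \cite{she}. As in those works, we study the
behavior of solutions rather than their existence. Our goal is to show that
every solution converges when the virus is mild. We assume neither uniqueness
nor any restriction on the switching times.

\section{Preliminaries}
The hypotheses of \cite{she} are in force throughout.

\begin{assumption}\label{ass}
The initial state lies in $\chi$. We have $\delta_i\ge\delta_{\min}>0$ for all
$i$, and $\beta_{ij}\ge\beta_{\min}>0$ on the edges of $G$. Both $G$ and
$\bar G$ are strongly connected.
\end{assumption}

Consequently, on $[-\half,\half]^n$, the diagonal of $D(o)$ is positive and
nondecreasing in $o$, while $B(o)\ge B_{\min}$ is irreducible and
nonincreasing in $o$. Our proofs never use the connectivity of $\bar G$.

We need three classical facts, the last one only for
Proposition~\ref{prop:severe}.
\begin{enumerate}
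\item[(F1)] \emph{Perron--Frobenius} \cite[Thm.~8.4.4]{hj}. An irreducible
nonnegative matrix $M$ has left and right eigenvectors $\gg\zero$ for the
eigenvalue $\rho(M)$.
\item[(F2)] \emph{Gershgorin} \cite[Thm.~6.1.1]{hj}. If a real matrix $H$
satisfies $H_{ii}-\sum_{j\ne i}|H_{ij}|\ge1$ for all $i$, then its eigenvalues
have real part at least one. Hence $H$ is invertible, and
$\|e^{-Ht}\|=O(e^{-\mu t})$ for every $\mu<1$.
\item[(F3)] \emph{Poincar\'e--Miranda} \cite{kulpa}. A continuous vector field
$f$ on a box $\prod_i[p_i,q_i]$ has a zero if, for every $i$, $f_i\ge0$ on the
face $z_i=p_i$ and $f_i\le0$ on the face $z_i=q_i$.
\end{enumerate}
Fact (F2) applies to $H=I+SLS$ for every diagonal $S$ with diagonal entries
$\pm1$, and to the principal submatrices of $H$.

\section{Equilibria of Epidemic-Opinion Dynamics}
We begin by checking that the states keep their physical meaning.

\begin{lemma}\label{lem:inv}
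Every solution that starts in $\chi$ remains in $\chi$.
\end{lemma}

\begin{definition}
An \emph{equilibrium} is a zero $(x^*,o^*)$ of the right-hand sides of
\eqref{eq:x}--\eqref{eq:o}. It is \emph{healthy} if $x^*=\zero$, and
\emph{endemic} if it lies in $\chi$ and $x^*\ne\zero$.
\end{definition}

\begin{proposition}\label{prop:healthy}
Every healthy equilibrium satisfies
$o^*=-\half(I+\Phi(o^*)L\Phi(o^*))^{-1}\one$ and $\|o^*\|\le\half$. Either
$o^*=-\half\one$, or $o^*$ has both a negative and a nonnegative entry.
\end{proposition}

\begin{remark}
This is \cite[Thm.~1]{she} with ``nonnegative'' in place of ``positive.''
Example~\ref{ex:two} shows that the change is necessary.
\end{remark}

\section{Stability Analysis of Epidemic-Opinion Dynamics}

\begin{definition}[\cite{she}]
The Opinion-Dependent Reproduction Number is $R(o)=\rho(D(o)^{-1}B(o))$. We
set $R_{\max}=R(-\half\one)$ and $R_{\min}=R(\half\one)$.
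\end{definition}

\subsection{Mild Viruses}
A virus is mild if $R_{\max}\le1$. We treat the two equations in turn. The
first lemma concerns the infections and uses only a lower bound on the
opinions.

\begin{lemma}\label{lem:x}
Let $\bar o\in[-\half,\half]^n$ satisfy $R(\bar o)\le1$. Suppose that
\eqref{eq:x} holds, with $z(t)\in\chi$ and $o(t)\ge\bar o$ for all $t\ge0$.
Then $\|x(t)\|=O(1/t)$. If $R(\bar o)<1$, then $\|x(t)\|=O(e^{-ct})$, where
$c>0$ depends only on $\bar o$ and the model parameters.
\end{lemma}

The second lemma concerns the opinions and uses only the decay of the
infections.

\begin{lemma}\label{lem:o}
Suppose that $o$ solves \eqref{eq:o} with a continuous input $x(t)\to\zero$.
Then $\Phi(o(t))$ is eventually constant, and $(x(t),o(t))$ converges to a
healthy equilibrium $(\zero,o^*)$. If $\|x(t)\|=O(e^{-ct})$ with $c>0$, then
$\|o(t)-o^*\|=O(e^{-\lambda t})$ for every $\lambda<\min\{1,c\}$.
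\end{lemma}

Together they give the main result.

\begin{theorem}[{\cite[Thm.~2]{she}}]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $R_{\max}\le1$. Then every solution of
\eqref{eq:x}--\eqref{eq:o} converges to a healthy equilibrium $z^*$. When
$R_{\max}<1$,
\[
\|z(t)-z^*\|\le Ce^{-\lambda t}\qquad(t\ge0),
\]
where $\lambda>0$ depends only on the model parameters, and $C$ depends on the
solution.
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:o}, the division of the communities into camps is settled in
finite time. This time can be arbitrarily large, and Example~\ref{ex:two}
shows that in general no single $C$ serves all solutions.
\end{remark}

\begin{remark}
Lemma~\ref{lem:o} does not depend on the form of the epidemic equation, so it
also applies to the higher-order model of \cite{samadi}. Under the hypotheses
of \cite[Thm.~1]{samadi}, which give exponential decay of $x$, the opinions in
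that model converge exponentially with no further assumption.
\end{remark}

\subsection{Severe Viruses}
A virus is severe if $R_{\min}>1$. In this case, (F1) applied to
$D^{-1}B_{\min}$ gives a vector $y\gg\zero$ with $\|y\|=1$ and
$B_{\min}y\gg Dy$. Fix any vector with these properties (the eigenvector used
in \cite{she} is one), and let
\[
\Xi_\epsilon=\{(x,o)\in\chi: x\ge\epsilon y\}.
\]
It is asserted in \cite[Thm.~3]{she} that $\Xi_\epsilon$ is positively
invariant for small $\epsilon$ and that an endemic equilibrium exists. The
second assertion is false in general, by Example~\ref{ex:four}. To repair it,
call a state a \emph{relaxed equilibrium} if the right-hand sides of
\eqref{eq:x} and \eqref{eq:oi} vanish there after, for each $i$ with $o_i=0$,
the factor $\sgnm(o_i)$ is replaced by a suitable number in $[-1,1]$.

\begin{proposition}\label{prop:severe}
If $R_{\min}>1$, then for all sufficiently small $\epsilon>0$ the set
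$\Xi_\epsilon$ is positively invariant and contains a relaxed equilibrium. If
no opinion vanishes at that state, it is an endemic equilibrium.
\end{proposition}

\begin{remark}
The box $\Xi_\epsilon$ and the boundary estimate behind its invariance are due
to \cite{she}. The argument there produces an equilibrium of each fixed-sign
subsystem, but that point need not have the signs which define the subsystem.
\end{remark}

\subsection{Moderate Viruses}
When $R_{\min}<1<R_{\max}$, it is proposed in \cite{she} to raise the opinions
by means of stubborn communities. Here a community is \emph{stubborn} if its
equation \eqref{eq:oi} is replaced by $\dot o_i=0$.

\begin{corollary}\label{cor:stub}
Let any set of communities be stubborn, and let $\bar o\in[-\half,\half]^n$
satisfy $R(\bar o)\le1$. Every solution with $o(t)\ge\bar o$ for all $t\ge0$
converges to a healthy equilibrium of the modified system.
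\end{corollary}

\begin{remark}
This contains \cite[Thm.~5]{she} for constant stubborn opinions. It also
contains \cite[Cor.~5]{she}: if the stubborn opinions equal $\half$, then
$o(t)\ge\bar o$ holds automatically for the vector $\bar o$ that equals
$\half$ on the stubborn communities and $-\half$ elsewhere.
\end{remark}

\section{Examples}
The following two examples mark the limits of the results above. Both are
verified in the Appendix.

\begin{example}\label{ex:two}
Let $n=2$, $a_{12}=2$, and $a_{21}=1$, with any epidemic parameters satisfying
Assumption~\ref{ass}. Then $x^*=\zero$, $o^*=(0,-\tfrac14)$ is a healthy
equilibrium that is not Lyapunov stable. Moreover, for every $T>0$ there is a
convergent solution whose distance from its limit at time $T$ is at least
$\half$.
\end{example}

Thus Theorem~\ref{thm:main} cannot be strengthened to give a uniform $C$ or
the stability of every limit. The example also shows that zero opinions can
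occur at an equilibrium, so they must be excluded by hypothesis in the local
stability result \cite[Prop.~3]{she}.

\begin{example}\label{ex:four}
Let $n=4$, $\beta_{\min}=1$, $\delta_{\min}=\eta$, and
\begin{gather*}
(\delta_1,\delta_2,\delta_3,\delta_4)=(8,\eta,\eta^{-3},\eta^{-3}),\\
\beta_{12}=\beta_{21}=\beta_{31}=\beta_{43}=1,\qquad
\beta_{14}=3\eta^{-4},\\
a_{i2}=\tfrac13,\quad a_{2i}=\eta^2\qquad(i=1,3,4),
\end{gather*}
with no other edges. For all sufficiently small $\eta>0$, these parameters
satisfy Assumption~\ref{ass} and $R_{\min}>1$, but there is no endemic
equilibrium.
\end{example}

\section{Conclusion}
For a mild virus, convergence to a healthy equilibrium follows from a
Perron-weighted sum with a quadratic correction and from the persistence of
negative opinions at low infection levels. The second argument applies to any
vanishing input to \eqref{eq:o}, so it can be reused with other epidemic
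models. For severe viruses, it remains to find natural conditions under which
an endemic equilibrium exists, and to describe the solutions when none does.

\appendix

\subsection{The Main Theorem}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
The distance from $z(t)$ to $\chi$ is
\[
g=\max_i\max\{0,\,-x_i,\,x_i-1,\,|o_i|-\half\}.
\]
At almost every time, $\dot g$ equals the derivative of any term attaining the
maximum. If $g=|o_i|-\half>0$, then $|o_i|\ge|o_j|$ for all $j$, and
\eqref{eq:oi} gives $\dot g\le|x_i-\half|-|o_i|\le0$.

The $i$th component of the right-hand side of \eqref{eq:x} is a polynomial
that is nonnegative on the face $x_i=0$ of $\chi$ and negative on the face
$x_i=1$. If $g=-x_i$ or $g=x_i-1$, comparing its values at $z$ and at the
coordinatewise projection of $z$ onto $\chi$ gives $\dot g\le Kg$, with $K$
constant on each bounded time interval. Since $g(0)=0$, Gr\"onwall's
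inequality gives $g\equiv0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:x}]
Let $d_i=D(\bar o)_{ii}$, $M=D(\bar o)^{-1}B(\bar o)$, and $R=R(\bar o)$. Since
$o\ge\bar o$,
\[
\dot x_i/d_i\le-x_i+(1-x_i)(Mx)_i .
\]
By (F1), choose $w\gg\zero$ with $w^TM=Rw^T$, and put
\[
V=\sum_i\frac{w_i}{d_i}\Bigl(x_i+\frac{x_i^2}{2}\Bigr).
\]
Because $(1+x_i)(1-x_i)\le1$ and $Mx\ge\zero$,
\begin{align*}
\dot V&\le\sum_i w_i\bigl(-x_i-x_i^2+(Mx)_i\bigr)\\
&=-(1-R)\,w^Tx-\sum_i w_ix_i^2 .
\end{align*}
On $[0,1]^n$, the function $V$ lies between two positive multiples of $\|x\|$.
Hence, for a constant $c>0$ depending only on $w$, $R$, and the $d_i$, we have
$\dot V\le-cV^2$, and also $\dot V\le-cV$ if $R<1$. These inequalities give
$V(t)\le1/(ct)$ and $V(t)\le V(0)e^{-ct}$, respectively.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:o}]
From some time on, $x\le\half\one$. After that time, on any interval where
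$o_i<0$, equation \eqref{eq:oi} gives
\[
\dot o_i\le-(1+k_i)o_i .
\]
So $e^{(1+k_i)t}o_i(t)$ is negative and nonincreasing on that interval, and
$o_i$ cannot return to zero. The set $\{i:o_i(t)<0\}$ can therefore only grow.
Thus $\Phi(o(t))$ equals a constant matrix $S$ on some half-line $[T,\infty)$.

Put $H=I+SLS$ and $o^*=-\half H^{-1}\one$. For $t\ge T$, equation \eqref{eq:o}
reads $\dot o=-H(o-o^*)+x$, so
\[
o(t)-o^*=e^{-H(t-T)}(o(T)-o^*)+\int_T^t e^{-H(t-\tau)}x(\tau)\,d\tau .
\]
By (F2), this tends to zero. If $\|x(t)\|=O(e^{-ct})$, it is
$O(e^{-\lambda t})$ for every $\lambda<\min\{1,c\}$.

It remains to check that $\Phi(o^*)=S$. Taking limits in $So(t)=|o(t)|$ gives
$So^*=|o^*|$. So $o_i^*\ge0$ if $S_{ii}=1$. If $S_{ii}=-1$, row $i$ of
$Ho^*=-\half\one$ reads
\[
(1+k_i)o_i^*=-\half-\sum_j a_{ij}|o_j^*|<0 .
\]
Hence $\Phi(o^*)=S$, and $(\zero,o^*)$ is an equilibrium.
\end{proof}

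\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:inv}, the solution stays in $\chi$. Apply Lemma~\ref{lem:x}
with $\bar o=-\half\one$, and then Lemma~\ref{lem:o}.
\end{proof}

\subsection{The Complementary Results}

\begin{proof}[Proof of Proposition~\ref{prop:healthy}]
The formula follows from \eqref{eq:o} and (F2). Choose $i$ with
$|o_i^*|=\|o^*\|$. Multiplying \eqref{eq:oi} by $\sgnm(o_i^*)$ gives
$\|o^*\|\le-\half\sgnm(o_i^*)$. Hence $o_i^*<0$ and $\|o^*\|\le\half$. If all
entries are negative, then $\Phi(o^*)=-I$, and $L\one=\zero$ gives
$o^*=-\half\one$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:severe}]
Take any $\epsilon>0$ with $(1-\epsilon)B_{\min}y\gg Dy$. At a point of
$\Xi_\epsilon$ where $x_i=\epsilon y_i$,
\[
\dot x_i\ge\epsilon\bigl[(1-\epsilon)B_{\min}y-Dy\bigr]_i>0 .
\]
Since $x$ is continuously differentiable, this inequality and
Lemma~\ref{lem:inv} prove invariance.

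For $m=1,2,\dots$, replace $\sgnm(o_i)$ in \eqref{eq:oi} by $\tanh(mo_i)$. The
resulting field is continuous and satisfies the sign conditions of (F3) on
$\Xi_\epsilon$; on the opinion faces this follows from
$\sum_ja_{ij}|o_j|\le k_i/2$. It therefore has a zero
$z^{(m)}\in\Xi_\epsilon$. Pass to a subsequence along which $z^{(m)}\to z^*$
and $\tanh(mo_i^{(m)})\to\sigma_i\in[-1,1]$ for all $i$. Then
$\sigma_i=\sgnm(o_i^*)$ whenever $o_i^*\ne0$, so $z^*$ is a relaxed
equilibrium. The last assertion follows from $x^*\ge\epsilon y\gg\zero$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stub}]
The proof of Lemma~\ref{lem:inv} still applies, because a stubborn opinion
never attains a positive maximum in $g$. Lemma~\ref{lem:x} then gives
$x\to\zero$. Repeat the proof of Lemma~\ref{lem:o} for the other opinions.
Their signs become constant, after which they satisfy a linear system governed
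by a principal submatrix of $H$, with an additional constant input from the
stubborn communities. By (F2) they converge, and the final sign check is
unchanged.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:two}]
Take $x\equiv\zero$. In the region $o_1\ge0>o_2$, equation \eqref{eq:o} is
\[
\dot o_1=-\half-3o_1-2o_2,\qquad \dot o_2=-\half-o_1-2o_2 ,
\]
so $(0,-\tfrac14)$ is an equilibrium. For $0<r<\tfrac1{12}$ and $T>0$, the
functions
\begin{align*}
o_1(t)&=2re^{-4t}-2re^{-3T-t},\\
o_2(t)&=-\tfrac14+re^{-4t}+2re^{-3T-t}
\end{align*}
solve these equations and stay in that region on $[0,T]$, with $o_1(T)=0$.
Continue from time $T$ with the linear subsystem $\Phi=-I$. Its field has
$\dot o_1<0$ at $o(T)$, so both opinions are negative just after $T$. As in
Lemma~\ref{lem:o}, they stay negative and converge to $-\half\one$.

This solution starts within $3r$ of $(0,-\tfrac14)$, and at time $T$ its
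distance from its limit is at least $\half$. Since $r$ can be arbitrarily
small and $T$ is arbitrary, both claims follow.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:four}]
Both graphs are strongly connected, and the rate inequalities hold for
$\eta\le1$. The principal submatrix of $D^{-1}B_{\min}$ on $\{1,2\}$ gives
$R_{\min}\ge(8\eta)^{-1/2}>1$ for $\eta<\tfrac18$.

Suppose that endemic equilibria $(x,o)$ exist along a sequence $\eta\to0$.
Write $d_i=D(o)_{ii}$ and $s_i=\sgnm(o_i)$. The last three rows of
\eqref{eq:x} give
\begin{equation}\label{eq:chain}
\begin{gathered}
x_2=\frac{x_1}{\eta+x_1},\qquad d_3x_3=(1-x_3)x_1,\\
d_4x_4=(1-x_4)x_3 .
\end{gathered}
\end{equation}
Since $x\ne\zero$, these force $x_1>0$. The first row gives
$8x_1\ge(1-x_1)x_2$, so $x_1\ge(1-8\eta)/9$. Along a subsequence, $s_1$ is
constant, $x_1\to\xi\in[\tfrac19,1]$, and $o_1'\to\omega\in[0,1]$.

From \eqref{eq:oi} we obtain $o_2=\half-\eta/x_1+O(\eta^2)>0$ and
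\begin{equation}\label{eq:star}
4o_i'=3x_i+\half+s_io_2\qquad(i=1,3,4).
\end{equation}
Let $i\in\{3,4\}$ and let $\eta$ be small. Then $4o_i'\ge\half-o_2\ge\eta/2$.
Hence $d_i\ge\delta_io_i'\ge\eta^{-2}/8$, and $x_i\le8\eta^2$ by
\eqref{eq:chain}. Now \eqref{eq:star} gives $4o_i'<2$, so $s_i=-1$ and
$4o_i'=\eta/x_1+O(\eta^2)$. Thus $\eta^2d_i\to1/(4\xi)$, and \eqref{eq:chain}
yields $x_3/\eta^2\to4\xi^2$ and $x_4/\eta^4\to16\xi^3$. In the limit, the
first row of \eqref{eq:x} becomes $h(\xi,\omega)=0$, where
\[
h(\xi,\omega)=8\omega\xi-(1-\xi)\bigl(1+48(1-\omega)\xi^3\bigr).
\]

The function $h$ is strictly increasing in $\omega$. Also,
$h(\xi,\xi)=(2\xi-1)P(\xi)$ and $h(\xi,\half)=(2\xi-1)Q(\xi)$, where
\begin{align*}
P(\xi)&=1+24\xi^3(1-\xi)+\xi(12\xi^2-6\xi+1),\\
Q(\xi)&=12\xi^3-6\xi^2-3\xi+1 .
\end{align*}
We have $P>0$ on $[0,1]$, since $12\xi^2-6\xi+1$ has no real root. We have
$Q<0$ on $[\tfrac13,\tfrac23]$, since $Q$ is convex there with endpoint values
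$-\tfrac29$ and $-\tfrac19$.

If $s_1=1$, then $\omega\ge\half$, and \eqref{eq:star} gives
$\omega=(3\xi+1)/4$. So $\xi\ge\tfrac13$ and
\[
h(\xi,\omega)\ge h(\xi,\max\{\xi,\half\})\ge0 .
\]
If $s_1=-1$, then $\omega\le\half$, and \eqref{eq:star} gives $\omega=3\xi/4$.
So $\xi\le\tfrac23$ and
\[
h(\xi,\omega)\le h(\xi,\min\{\xi,\half\})\le0 .
\]
In both displays, the first inequality is strict if $\xi=\half$, and the
second is strict otherwise. This contradicts $h(\xi,\omega)=0$.
\end{proof}

\end{document}
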